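\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\QN}{\mathbb{Q}_N}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\rr}{\mathfrak{r}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\tz}{\widetilde\zeta}
\newcommand{\PhiB}{\overline\Phi}

\title{Uniform Inference for Predictive Gain\\ in Federated Nonparametric Regression}
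\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A client that mixes its own Nadaraya--Watson predictor with a federated one would like a confidence interval for the expected reduction in prediction loss. Jiang and Vidyashankar obtained such an interval when the first-order influence of this gain is nondegenerate, the covariate is scalar, $nh^2\to\infty$, and uniformly consistent nuisance estimates are available. We construct one studentized statistic that is asymptotically normal in the nondegenerate regime, at the exact-model boundary, and in every transition between them. For noisy responses and, for example, sample-size weights, coverage is uniform over all bounded measurable regression functions on $\mathbb R^d$ once $h\to0$, $nh^d\to\infty$ and $N/(nh^d)\to\infty$, where $n$ and $N$ are the client's fitting and audit sample sizes. No pilot sample or nuisance estimate is used. We prove a Berry--Esseen bound under $4+\delta$ fitting moments and $2+\delta$ audit moments. Under exponential moments we prove a moderate deviation theorem, which yields confidence bands that hold simultaneously for exponentially many clients and all borrowing weights. Lower bounds show that the threshold $nh^d$ for the audit size is sharp, and that when $N\ge n$ the interval has the shortest possible order of length at an exact model.
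\end{abstract}

\section{Introduction}

In federated learning a server combines summaries computed by clients who keep their own data \citep{McMahan2017}. When the clients differ, borrowing from the server can help or hurt. \citet{JV2026} formalized this question for Nadaraya--Watson regression. Their estimand is the marginal gain $\Gamma$, the expected reduction in squared prediction loss obtained by mixing the local and federated predictors. It is estimated by the average paired gain $\widehat G$ on an independent audit sample.

Their main result \citep[Theorem~5.1]{JV2026} is a studentized central limit theorem for $\widehat G-\Gamma$. It assumes that the first-order fitting variance and the audit variance are both of full order. These conditions fail when the clients are nearly homogeneous, which is the case in which federation helps by reducing variance. Their Theorem~5.2 treats the boundary at which the mean fitted curves equal the evaluation regression exactly. That theorem uses a different variance estimator and takes the martingale limit conditions and the order of the variance as hypotheses. Neither theorem covers the transition between the two cases, and a client does not know which case it is in.

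Statistics with competing linear and quadratic parts have a long history. \citet{Hall1984} proved central limit theorems for the integrated squared error of kernel regression, and \citet{deJong1987} treated general quadratic forms. Inference that adapts to the relative size of the two parts was developed by \citet{CCJ2014} for average derivatives, by \citet{LiaoShi2020} for comparing sieve models, and by \citet{LeMinh2026} for exchangeable arrays. \citet{ImaiKoike2025} and \citet{Imai2025} give high-dimensional Gaussian approximations for $U$-statistics in which no Hoeffding component need dominate. For cross-validation, the intervals of \citet{Bayle2020} can fail when the two procedures being compared are close \citep{Bayle2025}. These results do not settle the present problem. The gain is a function of floored and clipped ratios and is not a $U$-statistic. It is centered at a finite-sample expectation, and its variance must be bounded below and estimated without any control on its linear part.

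We make three contributions. First, we prove a finite-sample normal approximation for $(\widehat G-\Gamma)/\widehat s$, where $\widehat s$ is explicit and is the same in all regimes. The result recovers Theorem~5.1 of \citet{JV2026} without its nuisance assumption, relaxes $nh^2\to\infty$ to $nh\to\infty$, and holds in every dimension. When the responses are noisy and the weights are balanced, it needs no first-order nondegeneracy at all. Second, we bound the relative error in the tails and deduce simultaneous bands over all clients and all borrowing weights. \citet{JV2026} obtain joint limits for fixed blocks of clients and leave data-dependent weights open. Third, we prove lower bounds that apply to every confidence interval for $\Gamma$.

Several tools are borrowed. The variance correction is a form of the iterated jackknife \citep{EfronStein1981,Houdre1997}. The normal approximation uses the monotonicity argument of \citet{ShaoZhang2019} for exchangeable pairs, in the antisymmetric form of \citet{Zhang2022}; for moderate deviations by Stein's method see \citet{Raic2007} and \citet{Zhang2023}. The lower bounds combine the testing argument of \citet{Low1997} with random-sign mixtures \citep{IngsterSuslina2003}.

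Section~\ref{sec:setup} describes the model and the variance estimator. Section~\ref{sec:main} states the inference results and Section~\ref{sec:lower} the lower bounds. Proofs are in the Appendix.

\section{Federated regression and gain estimation}
\label{sec:setup}

\subsection{Predictors and paired gain}

We use the protocol of \citet{JV2026} with covariates in $\mathbb R^d$. Our bounds are nonasymptotic, so we omit their stage index. Client $j\le K$ holds $n_j\ge2$ independent observations from a law $P_j$ on $\mathbb R^d\times\mathbb R$. It has a kernel $\psi_j$ with bandwidth of order $h$ and a weight $w_j\ge0$, where $\sum_jw_j=1$. Samples are independent across clients.

Fix a client $k$ and put $n=n_k$. If fitting observation $(X_i,Y_i)$ belongs to client $j$, let $\gamma_i^L=\mathbf 1\{j=k\}/n$ and $\gamma_i^F=w_j/n_j$, and define
\[
\xi_i(x)=\psi_j(x-X_i)\,(\gamma_i^LY_i,\ \gamma_i^L,\ \gamma_i^FY_i,\ \gamma_i^F)^\T,\qquad
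S(x)=\sum_i\xi_i(x),\qquad \mu(x)=\E S(x).
\]
Thus $S$ lists the numerators and denominators of the local and federated estimators. Given a floor $c_0/2>0$ and the projection $\Pi$ onto a fixed clipping interval, the two predictors are $\ell(S(x))$ and $f(S(x))$, where
\[
\ell(S)=\Pi\Bigl(\frac{S_1}{S_2\vee(c_0/2)}\Bigr),\qquad f(S)=\Pi\Bigl(\frac{S_3}{S_4\vee(c_0/2)}\Bigr).
\]
For a borrowing weight $\vartheta\in(0,1]$, replacing $\ell$ by $(1-\vartheta)\ell+\vartheta f$ reduces the squared loss at $z=(x,y)$ by
\[
W(z)=g(y,S(x)),\qquad g(y,S)=2\vartheta(y-\ell)(f-\ell)-\vartheta^2(f-\ell)^2 .
\]
The audit sample $Z_r=(X_r,Y_r)$, $r\le N$, is i.i.d.\ from a law $Q$ and independent of the fitting data. Write $Q\varphi$ for integration in $z$ with the fitting data held fixed, and $\QN\varphi$ for the audit average. The fitted, marginal and empirical gains are
\[
G^{\rm fit}=QW,\qquad \Gamma=\E G^{\rm fit},\qquad \widehat G=\QN W .
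\]
Put $s_{\rm fit}^2=\Var(G^{\rm fit})$, $s_{\rm eval}^2=\Var(\widehat G-G^{\rm fit})$ and $s^2=\Var(\widehat G)=s_{\rm fit}^2+s_{\rm eval}^2$.

\subsection{A variance estimator for all regimes}

Each client splits its sample into blocks of two or three observations, without looking at the data. For a block $a$ whose first two members are $i$ and $i'$, put
\[
\tz_a(x)=\sqrt{|a|/2}\,\{\xi_i(x)-\xi_{i'}(x)\}.
\]
Let $\mathcal O\subset\mathbb R^4$ be the open set on which both denominators exceed the floor and both ratios are interior to the clipping interval. Let $\dot g$ and $\ddot g$ be the gradient and Hessian of $g$ in $S$ on $\mathcal O$, and zero off $\mathcal O$. Write $\dot W(z)=\dot g(y,S(x))$ and $\ddot W(z)=\ddot g(y,S(x))$, and define
\begin{align}
\widehat J_1&=\sum_a\{\QN(\dot W^\T\tz_a)\}^2+\frac1N\,\QN\{(W-\widehat G)^2\},\notag\\
\widehat J_2&=\frac12\sum_{a,b}\{\QN(\tz_a^\T\ddot W\tz_b)\}^2+\frac1N\sum_a\QN\{(\dot W^\T\tz_a)^2\},\notag\\
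\widehat s^{\,2}&=\max\{\widehat J_1-\widehat J_2,\ \widehat J_1/2\}.\label{eq:shat}
\end{align}
If $V_1$ and $V_2$ denote the variances of the linear and quadratic parts of $\widehat G$, then the jackknife-type quantity $\widehat J_1$ estimates $V_1+2V_2$, while $\widehat J_2$ estimates $V_2$.

The blocks enter \eqref{eq:shat} only through the matrices $\sum_a\tz_a(X_r)\tz_a(X_{r'})^\T$, which are sums over clients. Every client other than $k$ contributes four numbers for each pair of audit covariates. The audit responses stay with client $k$.

\section{Uniform inference for predictive gain}
\label{sec:main}

\subsection{Conditions}

Let $c_1>0$ and $C_0<\infty$ be fixed constants.

\begin{assumption}[Kernels, design and overlap]
\label{ass:design}
We have $0<h\le1$ and $|\psi_j(u)|\le C_0h^{-d}\mathbf 1\{|u|_\infty\le h\}$ for all $j$. The audit covariate law $Q_X$ is concentrated on a Borel set $\mathcal X$ of diameter at most $C_0$. Within sup-distance $h$ of $\mathcal X$, the covariate laws of $Q$ and of every $P_j$ have Lebesgue densities at most $C_0$. The clipping interval lies in $[-C_0,C_0]$. On $\mathcal X$ we have $\mu_2\wedge\mu_4\ge c_0$, and the ratios $\mu_1/\mu_2$ and $\mu_3/\mu_4$ lie at least $c_1$ inside the clipping interval.
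\end{assumption}

\begin{assumption}[Moments]
\label{ass:moments}
For some $p>2$ and $B\ge1$, $\E_{P_j}(|Y|^{2p}\mid X)\le B^{2p}$ for all $j$, and $\E_Q(|Y|^p\mid X)\le B^p$.
\end{assumption}

No continuity is required of the kernels, densities or regression functions. The kernels may change sign. We measure leverage by
\[
\gamma_i=\gamma_i^L+\gamma_i^F,\qquad \gamma=\max_i\gamma_i,\qquad \rr=\sum_i\gamma_i^2,\qquad \varrho=\gamma/h^d .
\]
Let $W_0,\dot W_0,\ddot W_0$ be $W,\dot W,\ddot W$ with $S(x)$ replaced by $\mu(x)$. The first-order influence of observation $i$ is $\lambda_i=Q\{\dot W_0^\T(\xi_i-\E\xi_i)\}$.

\begin{assumption}[Source of variability]
\label{ass:var}
At least one of the following holds.
\begin{enumerate}[leftmargin=3em]
\item[(N)] $\Var(Y\mid X)\ge c_1$ under $Q$ and under every $P_j$; $w_j/n_j\le C_0/n$ for all $j$; and $w_k\mu_2\le(1-c_1)\mu_4$ on $\mathcal X$.
\item[(R)] $\sum_i\E\lambda_i^2\ge c_1\rr$ and $\Var_Q(W_0)\ge c_1$.
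\end{enumerate}
\end{assumption}

Condition (R) is the regular first-order regime. Condition (N) places no restriction on the regression functions. Its second part gives $\gamma\asymp\rr\asymp1/n$, and it always holds for the sample-size weights $w_j=n_j/\sum_ln_l$. Its third part says that the other clients supply a fixed share of the federated denominator.

Let $\Delta(x)=f(\mu(x))-\ell(\mu(x))$, with norms $\norm\Delta_{Q,2}$ and $\norm\Delta_{Q,\infty}$ in $L^2(Q_X)$ and $L^\infty(Q_X)$. Define the effective audit size
\[
N_*=N\,\frac{\norm\Delta_{Q,2}^2+\varrho}{\norm\Delta_{Q,\infty}^2+\varrho}.
\]
Throughout, $\epsilon\le1/3$ is any number such that
\begin{equation}
\epsilon\ge
\begin{cases}
h^{d/2}+(nh^d)^{-1/2}+N_*^{-1/2}&\text{under (N)},\\
\varrho^{1/2}+\gamma/\sqrt{\rr}+N^{-1/2}&\text{under (R)}.
\end{cases}
\label{eq:eps}
\end{equation}
Under (N) with $nh^d\ge1$, we always have $N_*\ge cN/(nh^d)$. If the two norms of $\Delta$ are comparable, or if $\norm\Delta_{Q,\infty}=O(\sqrt\varrho)$ as at the exact-model boundary, then $N_*\asymp N$.

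\subsection{One-client theorem}

We write $\norm\cdot_q$ for the $L^q$ norm of a random variable, $\Phi$ for the standard normal distribution function, and $\PhiB=1-\Phi$.

\begin{theorem}[Predictive-gain inference in all regimes]
\label{thm:main}
Suppose Assumptions~\ref{ass:design}--\ref{ass:var} hold, and put $\theta=(1-2/p)^2$. There are $C$ and $\epsilon_0>0$, depending only on $(d,c_0,c_1,C_0,p,B)$, such that for $\epsilon\le\epsilon_0$,
\begin{align}
\norm{\widehat s^{\,2}/s^2-1}_{p/2}&\le C\epsilon^\theta,\label{eq:main-var}\\
\sup_{z\in\mathbb R}\bigl|\Pp(\widehat G-\Gamma\le z\widehat s\,)-\Phi(z)\bigr|&\le C\epsilon^{\theta p/(p+2)}.\label{eq:main-be}
\end{align}
The bound \eqref{eq:main-be} also holds with $s$ in place of $\widehat s$. Along any sequence of systems with the same constants and $\epsilon\to0$, the variables $(G^{\rm fit}-\Gamma)/s_{\rm fit}$ and $(\widehat G-G^{\rm fit})/s_{\rm eval}$ converge jointly to independent standard normal variables.
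\end{theorem}

The lower bound on $N_*$ gives the following immediate consequence.

\begin{corollary}[Uniform coverage]
\label{cor:uniform}
Let $h\to0$, $nh^d\to\infty$ and $N/(nh^d)\to\infty$. Then the probability that $\widehat G\pm\Phi^{-1}(1-\delta/2)\,\widehat s$ contains $\Gamma$ tends to $1-\delta$, uniformly over $\vartheta$ and over all systems satisfying Assumptions~\ref{ass:design}, \ref{ass:moments} and \textup{(N)} with given constants.
\end{corollary}

If $N\ge cn$, the third limit follows from the first. Only the usual consistency conditions for kernel regression then remain.

\begin{remark}[Comparison with the first-order theorem]
Assumptions~5.1--5.5 of \citet{JV2026} imply ours, with $d=1$, $p$ slightly above $2$, and condition (R). To see this, note that they evaluate the influence coefficients and the audit variance at the mean fitted curves. By Lemma~\ref{lem:moments}, these curves are uniformly within $O(\sqrt\varrho)$ of $\ell(\mu)$ and $f(\mu)$. Their fitting and audit standard deviations therefore differ from $(\sum_i\E\lambda_i^2)^{1/2}$ and $\Var_Q(W_0)^{1/2}$ by $O(\sqrt{\varrho\rr})$ and $O(\sqrt\varrho)$. Their rate conditions give $\epsilon\to0$, since $\varrho\le\sqrt\rr/h$. Lemmas~\ref{lem:expansion} and \ref{lem:matrix} then show that their two scales are asymptotic to $s_{\rm fit}$ and $s_{\rm eval}$. So, when each client has at least two observations, their Theorem~5.1 follows without their nuisance condition. Their requirement $\sqrt\rr/h\to0$ is weakened to $\gamma/h\to0$. For sample-size weights this replaces $nh^2\to\infty$ by $nh\to\infty$.
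\end{remark}

With exponential moments the error is of order $\epsilon$ up to logarithms, and it becomes a relative error.

\begin{theorem}[Moderate deviations]
\label{thm:md}
Suppose Assumptions~\ref{ass:design} and \ref{ass:var} hold, and that $\E(e^{|Y|/C_0}\mid X)\le2$ under $Q$ and under every $P_j$. There is $C=C(d,c_0,c_1,C_0)$ such that, for either sign,
\[
\left|\frac{\Pp\{\pm(\widehat G-\Gamma)>z\widehat s\,\}}{\PhiB(z)}-1\right|\le C\epsilon\,\{z+\log(1/\epsilon)\}^C
\]
for every $z\ge0$ at which the right side is at most one.
\end{theorem}

\subsection{All clients and all borrowing weights}

Suppose now that every client $j$ has an audit sample, and write $\widehat G_j(\vartheta)$ and $\Gamma_j(\vartheta)$ for its gain curves. Put $g^{(0)}=2(y-\ell)(f-\ell)$ and $g^{(1)}=g^{(0)}-(f-\ell)^2$. Let $\widehat s_{j,0}$ and $\widehat s_{j,1}$ be the standard errors \eqref{eq:shat} for client $j$ with $g$ replaced by $g^{(0)}$ and $g^{(1)}$.

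\begin{corollary}[Simultaneous bands]
\label{cor:bands}
Suppose the conditions of Theorem~\ref{thm:md} hold for every client, with \textup{(N)}, common constants and a common $\epsilon$. Let $\delta\in(0,1)$, $\PhiB(z)=\delta/(4K)$ and $\omega=C\epsilon\log^C\{K/(\delta\epsilon)\}$, for a suitable $C=C(d,c_0,c_1,C_0)$. If $\omega\le1$, then with probability at least $1-\delta(1+\omega)$,
\[
|\widehat G_j(\vartheta)-\Gamma_j(\vartheta)|\le z\vartheta\{(1-\vartheta)\widehat s_{j,0}+\vartheta\widehat s_{j,1}\}
\qquad\text{for all }j\le K\text{ and all }\vartheta\in[0,1].
\]
\end{corollary}

For example, if all fitting and audit sizes are of order $n$ and $h^d=n^{-a}$ with $0<a<1$, then $K$ may grow like $\exp(n^c)$ for some $c>0$. Different clients may be in different regimes. Each client may also choose $\widehat\vartheta_j$ to maximize its lower band. That band vanishes at $\vartheta=0$, so on the same event $\Gamma_j(\widehat\vartheta_j)\ge0$ for all $j$. Here $\Gamma_j(\widehat\vartheta_j)$ means the deterministic gain curve evaluated at the selected weight.

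\section{Lower bounds}
\label{sec:lower}

We show that the audit condition and the interval length cannot be improved in order. Take two clients with $n_1=n_2=n$, $w_1=w_2=1/2$, $k=1$, and covariates uniform on $[-1,2]^d$. Use $\psi_j(u)=(2h)^{-d}\mathbf 1\{|u|_\infty\le h\}$, $c_0=3^{-d}$, and the clipping interval $[-2,2]$. Let $\mathcal P$ consist of all such systems in which responses take the values $\pm1$, the regression functions $m_1,m_2,m^Q$ are bounded by $1/2$, and $Q_X$ is a law on $[0,1]^d$ with density at most $3^d$. Corollary~\ref{cor:uniform} applies to $\mathcal P$.

Let $\Pp_0\in\mathcal P$ have $m_1=m^Q=0$, $m_2(x)=\frac12\mathbf 1\{x_1>1/2\}$, and $Q_X$ uniform on $[0,1/3]^d$. All three regressions vanish near the audit support, so $\Pp_0$ is an exact model for $h<1/6$.

\begin{proposition}[Length of valid intervals]
\label{prop:lower}
Fix $\vartheta\in(0,1]$ and $\delta\in(0,1/2)$, and let $h\to0$ and $nh^d\to\infty$. There are $c,C>0$ such that the following holds for all large $n$. Under $\Pp_0$,
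\begin{equation}
s^2\le \frac{C}{nh^d}\Bigl(\frac1n+\frac1N\Bigr).
\label{eq:s0}
\end{equation}
Every interval $\widehat I$ computed from the pooled data that covers $\Gamma$ with probability at least $1-\delta$ throughout $\mathcal P$ satisfies
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\Pp_0(|\widehat I|\ge c/N)\ge\frac12-\delta$;
\item $\Pp_0(|\widehat I|\ge cs)\ge\frac12-\delta$, provided $Nh^{d/2}\ge1$.
\end{enumerate}
\end{proposition}

If $N/(nh^d)\to0$, then $Ns\to0$ by \eqref{eq:s0}. Part (i) then rules out every uniformly valid interval of length $O_{\Pp}(s)$, so the threshold $nh^d$ in Corollary~\ref{cor:uniform} is sharp. Part (ii) applies whenever $N\ge n$. It shows that the length of our interval at $\Pp_0$ is optimal up to a constant, even among methods that see all the raw data.

\section{Discussion}

The regular and boundary regimes can be handled by the same interval. Response noise forces the quadratic part of $\widehat G$ to have variance of order $\varrho(1/n+1/N)$, whatever the regression functions are. All higher-order terms fluctuate on a smaller scale, although their expectations need not be small.

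Some restrictions remain. Outside the regular regime we do not treat a client that dominates the federation, or weights that violate $w_j/n_j\le C_0/n$. We do not claim that the exponents in Theorems~\ref{thm:main} and \ref{thm:md} are optimal. The simultaneous bands use a union bound and are conservative. Finally, computing $\widehat s$ requires of order $N^2$ summaries from each client, and it would be useful to reduce this cost.

\appendix
\section*{Appendix}

\section{Second-order expansion of the gain}

\subsection{Conventions and standard inequalities}

The conclusions of Theorems~\ref{thm:main} and \ref{thm:md} are unchanged if $g$ is divided by $\vartheta$, and this division preserves (R). In Appendices A--D we therefore take
\[
g=(f-\ell)\{2(y-\ell)-\vartheta(f-\ell)\},\qquad \vartheta\in[0,1].
\]
The endpoints are $g^{(0)}$ and $g^{(1)}$, so the proofs cover these functions as well.

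We write $A\lesssim A'$ if $A\le C(Bp)^CA'$, where $C$ depends only on $d,c_0,c_1,C_0$ and $\min(p-2,1)$. Put $v=h^d$ and $\bar y=1+|y|$. Since $\sum_i\gamma_i=2$, we have $\rr\le2\gamma=2v\varrho$. We assume throughout that $\varrho\le C$, as \eqref{eq:eps} implies. The symbol $|\cdot|$ denotes the Euclidean norm, and $|\cdot|_\op$ and $|\cdot|_\HS$ denote the operator and Hilbert--Schmidt norms.

Let $q>1$ and $q^*=\max\{q,q/(q-1)\}$. We use three published inequalities. For independent $V_t\ge0$, for martingale differences $D_t$ in a Hilbert space, and for arbitrary $U_t$ and a filtration $(\mathcal F_t)$,
\begin{align}
\Bigl\|\sum V_t\Bigr\|_q&\le Cq\Bigl\{\sum\E V_t+\Bigl(\sum\E V_t^q\Bigr)^{1/q}\Bigr\},\label{eq:ros}\\
\Bigl\|\sum D_t\Bigr\|_q&\le q^*\Bigl\|\Bigl(\sum|D_t|^2\Bigr)^{1/2}\Bigr\|_q,\label{eq:burk}\\
\Bigl\|\Bigl(\sum|\E(U_t\mid\mathcal F_t)|^2\Bigr)^{1/2}\Bigr\|_q&\le Cq^*\Bigl\|\Bigl(\sum U_t^2\Bigr)^{1/2}\Bigr\|_q,\label{eq:stein}
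\end{align}
with $C$ absolute. See \citet{JSZ1985}, \citet{Burkholder1988} and \citet{Stein1970}, respectively.

Let $V\in L^q$ be a function of finitely many independent variables, and let $V^{(t)}\in L^q$ be any function of all but the $t$th of them. The $t$th Doob difference of $V$ equals that of $V-V^{(t)}$. Hence \eqref{eq:burk} and \eqref{eq:stein} give an $L^q$ Efron--Stein inequality \citep[compare][]{BBLM2005}:
\begin{equation}
\norm{V-\E V}_q\le C(q^*)^2\Bigl\|\Bigl\{\sum_t(V-V^{(t)})^2\Bigr\}^{1/2}\Bigr\|_q .
\label{eq:es}
\end{equation}
We also use Minkowski's inequality in the form $\|(\sum U_t^2)^{1/2}\|_p\le(\sum\|U_t\|_p^2)^{1/2}$.

\subsection{Envelopes}

For a block $a$, let $\gamma_a$ be the common value of $\gamma_i$ for $i\in a$, and put
\[
\zeta_a=\sum_{i\in a}(\xi_i-\E\xi_i),\qquad e=S-\mu=\sum_a\zeta_a,\qquad e_{-a}=e-\zeta_a .
\]
The processes $\zeta_a$ and $\tz_a$ are centered and have the same covariance function.

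Partition $\mathcal X$ into cells $I$ by a cubic grid of mesh $h$. There are at most $C/v$ cells, and $Q_X(I)\le C_0v$. Write $a\sim I$ if some covariate in block $a$ is within sup-distance $h$ of $I$. Then $\Pp(a\sim I)\le Cv$, and each block is adjacent to at most $3\cdot4^d$ cells. With $\bar Y_a=1+\sum_{i\in a}|Y_i|$, define for $x\in I$
\[
\eta_a(x)=\gamma_a\bigl(1+v^{-1}\bar Y_a\mathbf 1\{a\sim I\}\bigr),\qquad
\Lambda(x)=\sum_a\eta_a(x)^2,\qquad \Lambda_{-a}=\Lambda-\eta_a^2 .
\]
Assumptions~\ref{ass:design} and \ref{ass:moments} give, on $\mathcal X$,
\begin{equation}
|\zeta_a|+|\tz_a|\lesssim\eta_a,\qquad
\norm{\eta_a(x)}_m\lesssim\gamma_av^{-1+1/m}\quad(1\le m\le2p),
\label{eq:env}
\end{equation}
as well as $Q\eta_a\lesssim\gamma_a\bar Y_a$ and $Q(\eta_a^2)\lesssim\gamma_a\varrho\bar Y_a^2$. If a random function $\phi\ge0$ is independent of block $a$, Minkowski's inequality conditional on that block gives the first of the bounds
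\begin{equation}
\norm{Q(\eta_a\phi)}_p\lesssim\gamma_a\sup_{x\in\mathcal X}\norm{\phi(x)}_p,\qquad \norm{Q(\eta_a^2)}_p\lesssim\gamma_a\varrho .
\label{eq:rule}
\end{equation}

\begin{lemma}[Moment bounds]
\label{lem:moments}
Under Assumptions~\ref{ass:design} and \ref{ass:moments}, the following hold.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For $x\in\mathcal X$, $\norm{\Lambda(x)}_p\lesssim(\rr/v)^{1/p}\varrho^{1-1/p}\lesssim\varrho$ and $\norm{e(x)}_{2p}+\norm{e_{-a}(x)}_{2p}\lesssim\sqrt\varrho$.
\item The variables $\kappa_a=Q\{\eta_a(|e_{-a}|^2+\Lambda_{-a}+\eta_a)\}$ satisfy $\|(\sum_a\kappa_a^2)^{1/2}\|_p\lesssim\varrho\sqrt\rr$.
\item Let $\varphi(z)$ be a vector-valued function determined by the fitting data, with $|\varphi(z)|\lesssim\bar y\{|e(x)|^2+\Lambda(x)\}$. Then $\norm{\varphi(Z_r)}_p\lesssim\varrho$ and $\norm{(\QN-Q)\varphi}_p\lesssim\varrho/\sqrt N$.
\end{enumerate}
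\end{lemma}

\begin{proof}
By \eqref{eq:ros} and \eqref{eq:env}, $\norm{\Lambda(x)}_p\lesssim\rr/v+\{(\rr/v)\varrho^{2p-2}\}^{1/p}$. Since $\rr/v\le2\varrho\le C$, the first claim in (a) follows. The second follows from it by \eqref{eq:burk}. By (a) and \eqref{eq:rule}, $\norm{\kappa_a}_p\lesssim\gamma_a\varrho$, which gives (b). For (c), condition on $Z_r$ and use (a), then apply \eqref{eq:burk} conditionally on the fitting data.
\end{proof}

\subsection{The expansion}

The map $\ell$ is globally Lipschitz, because wherever clipping is inactive its partial derivatives are at most $2(1+C_0)/c_0$ in size. The same holds for $f$. So $g(y,\cdot)$ is Lipschitz with constant $C\bar y$. Its first three derivatives are bounded by $C\bar y$ on $\mathcal O$, and $\mathcal O$ contains a ball of fixed radius $c$ about each $\mu(x)$, $x\in\mathcal X$.

Put $\rho(u)=g(y,\mu+u)-W_0-\dot W_0^\T u-\frac12u^\T\ddot W_0u$. For all $u,u'\in\mathbb R^4$,
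\begin{align}
|g(y,\mu+u)-W_0-\dot W_0^\T u|&\lesssim\bar y|u|^2,\label{eq:T1}\\
|\rho(u+u')-\rho(u)|&\lesssim\bar y|u'|(|u|^2+|u'|),\label{eq:T2}\\
|\dot g(y,\mu+u+u')-\dot W_0-\ddot W_0u|&\lesssim\bar y(|u|^2+|u'|),\label{eq:T3}\\
|\dot g(y,\mu+u)-\dot W_0|+|\ddot g(y,\mu+u)-\ddot W_0|&\lesssim\bar y(|u|\wedge1).\label{eq:T4}
\end{align}
To check these, set $u'=0$ where it does not appear. If $|u|+|u'|<c$, they follow from Taylor's theorem. Otherwise $1+|u|+|u'|\lesssim|u|^2+|u'|$, and the global bounds suffice.

Call the blocks $a,b$ and the audit observations $r$ \emph{units}. They are mutually independent. Define
\begin{align*}
\lambda_a&=Q(\dot W_0^\T\zeta_a)=\sum_{i\in a}\lambda_i,& H_{ab}&=Q(\zeta_a^\T\ddot W_0\zeta_b)\quad(a\ne b),\\
\lambda_r&=\{W_0(Z_r)-QW_0\}/N,& H_{ar}&=H_{ra}=\{(\dot W_0^\T\zeta_a)(Z_r)-\lambda_a\}/N,
\end{align*}
and let all other entries of $H$ be zero. Put
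\[
M_f=\sum_a\lambda_a+\sum_{a<b}H_{ab},\qquad M_e=\sum_r\lambda_r+\sum_{a,r}H_{ar},
\]
with variances $\sigma_f^2$ and $\sigma_e^2$. Each $H_{ut}$ has conditional mean zero given either of its two units. All the summands are therefore orthogonal, and
\[
\sigma^2:=\sigma_f^2+\sigma_e^2=V_1+V_2,\qquad V_1=\sum_u\E\lambda_u^2,\qquad V_2=\sum_{u<t}\E H_{ut}^2 .
\]

\begin{lemma}[Centered remainders]
\label{lem:expansion}
Under Assumptions~\ref{ass:design} and \ref{ass:moments},
\[
\|G^{\rm fit}-\Gamma-M_f\|_p\lesssim\varrho\sqrt\rr,\qquad \|\widehat G-G^{\rm fit}-M_e\|_p\lesssim\varrho/\sqrt N .
\]
\end{lemma}

\begin{proof}
We have $G^{\rm fit}-\Gamma-M_f=R-\E R$, where $R=Q\rho(e)+\frac12\sum_aQ(\zeta_a^\T\ddot W_0\zeta_a)$. Let $R^{(a)}$ be $R$ with $\zeta_a$ replaced by zero. By \eqref{eq:T2}, $|R-R^{(a)}|\lesssim\kappa_a$. The first bound follows from \eqref{eq:es} and Lemma~\ref{lem:moments}(b). Next, $\widehat G-G^{\rm fit}-M_e=(\QN-Q)(W-W_0-\dot W_0^\T e)$. The second bound follows from \eqref{eq:T1} and Lemma~\ref{lem:moments}(c).
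\end{proof}

\section{Variance floor and interaction matrices}

Put $\beta=(\norm\Delta_{Q,\infty}+\sqrt\varrho)/N+\sqrt{\gamma/N}$.

\begin{lemma}[Variance floor]
\label{lem:floor}
Under Assumptions~\ref{ass:design}--\ref{ass:var},
\begin{gather}
\sigma_f^2\gtrsim\varrho\rr,\qquad \sigma_e^2\gtrsim(\norm\Delta_{Q,2}^2+\varrho)/N,\label{eq:floor}\\
\sqrt\varrho\lesssim\epsilon,\qquad\gamma\lesssim\epsilon\sigma_f,\qquad\beta\lesssim\epsilon\sigma_e,\label{eq:scales}\\
\Bigl(\sum_i\E|\lambda_i|^p\Bigr)^{1/p}\lesssim\epsilon^{1-2/p}\sigma_f,\qquad
\Bigl(\sum_r\E|\lambda_r|^p\Bigr)^{1/p}\lesssim\epsilon^{1-2/p}\sigma_e.\label{eq:lyap}
\end{gather}
\end{lemma}

\begin{proof}
Under (R) we have $\sigma_f^2\ge c_1\rr$ and $\sigma_e^2\ge c_1/N$. Since $\Delta$ is bounded and $\gamma\le\varrho$, this gives \eqref{eq:floor} and \eqref{eq:scales}. Also $\norm{\lambda_i}_p\lesssim\gamma_i$, so the first sum in \eqref{eq:lyap} is $\lesssim\rr^{1/p}\gamma^{1-2/p}\lesssim\epsilon^{1-2/p}\sigma_f$.

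Now assume (N). Then $\gamma\asymp\rr\asymp1/n$, and $n\ge9$ by \eqref{eq:eps}. Expanding $\zeta_a$ over its observations gives orthogonal decompositions $H_{ab}=\sum_{i\in a,i'\in b}H_{ii'}$ and $H_{ar}=\sum_{i\in a}H_{ir}$. Write $Y^\circ=Y-\E(Y\mid X)$. Given the covariates, $H_{ii'}$ is a linear combination of the orthogonal variables $1$, $Y_i^\circ$, $Y_{i'}^\circ$ and $Y_i^\circ Y_{i'}^\circ$. Hence $\E H_{ii'}^2$ is at least $c_1^2$ times the mean square of the last coefficient. The same reasoning applies to $H_{ir}$.

For an observation $i$ of client $k$, the coefficient of $Y_i^\circ$ in $\xi_i(x)$ is $n^{-1}\psi_k(x-X_i)\bm u$, where $\bm u=(1,0,w_k,0)^\T$. Put $\pi=1-w_k\mu_2/\mu_4\in[c_1,1]$. Near $\mu$, the functions $\ell$ and $f-\ell$ are affine in the direction $\bm u$, with slopes $1/\mu_2$ and $-\pi/\mu_2$. Since $\mu_2\le C$,
\[
\bm u^\T\ddot W_0\bm u=\frac{2\pi(2-\vartheta\pi)}{\mu_2^2}=:\Omega(x)\ge c,\qquad
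|\partial_y\dot W_0^\T\bm u|=\frac{2\pi}{\mu_2}\ge c .
\]
For $i,i'$ in different blocks of client $k$, the coefficient of $Y_i^\circ Y_{i'}^\circ$ in $H_{ii'}$ is therefore $n^{-2}\int\Omega(x)\psi_k(x-X_i)\psi_k(x-X_{i'})\,Q_X(dx)$. With $\mathcal K(x,x')=\E_{P_k}\{\psi_k(x-X)\psi_k(x'-X)\}$, we obtain
\[
\E H_{ii'}^2\gtrsim n^{-4}\iint\Omega(x)\Omega(x')\mathcal K(x,x')^2\,dQ_X\,dQ_X\gtrsim n^{-4}\sum_I\iint_{I\times I}\mathcal K^2\,dQ_X\,dQ_X .
\]
The variable $\int_I\psi_k(x-X)\,Q_X(dx)$ has mean at least $c_0Q_X(I)$, and it is nonzero with probability at most $Cv$. Its second moment is $\iint_{I\times I}\mathcal K$, which is thus $\gtrsim Q_X(I)^2/v$ by Cauchy--Schwarz. Two further applications of Cauchy--Schwarz give
\[
\sum_I\iint_{I\times I}\mathcal K^2\,dQ_X\,dQ_X\gtrsim v^{-2}\sum_IQ_X(I)^2\gtrsim v^{-1}.
\]
There are at least $n(n-3)/2$ such pairs $\{i,i'\}$. Hence $\sigma_f^2\gtrsim1/(n^2v)\asymp\varrho\rr$.

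In the same way $\mathcal K(x,x)\gtrsim1/v$, so $\E H_{ir}^2\gtrsim(nN)^{-2}v^{-1}$. Summing over $i$ and $r$ gives $\sigma_e^2\gtrsim\varrho/N$. Since $\partial_yW_0=2\Delta$, we also have $\sum_r\E\lambda_r^2\ge4c_1\norm\Delta_{Q,2}^2/N$. This proves \eqref{eq:floor}. It follows that $\gamma/\sigma_f\lesssim\sqrt v$ and $\beta/\sigma_e\lesssim N_*^{-1/2}+\sqrt v$, which gives \eqref{eq:scales}.

Write $\lambda_i=\phi_1(X_i)Y_i^\circ+\phi_2(X_i)$, where $|\phi_1|+|\phi_2|\lesssim\gamma$. The noise condition gives $\E(\phi_1^2+\phi_2^2)\lesssim\E\lambda_i^2$. Thus $\norm{\lambda_i}_p\lesssim\gamma^{1-2/p}(\E\lambda_i^2)^{1/p}$, and the first bound in \eqref{eq:lyap} follows.

Finally, under either condition $|W_0|\lesssim\bar y|\Delta|$. The second sum in \eqref{eq:lyap} is therefore $\lesssim(\norm\Delta_{Q,2}^2/N)^{1/p}(\norm\Delta_{Q,\infty}/N)^{1-2/p}\lesssim\sigma_e^{2/p}\beta^{1-2/p}$, as required.
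\end{proof}

\begin{lemma}[Norms of the interaction matrices]
\label{lem:matrix}
Let $(\eta_a')$ be an independent copy of $(\eta_a)$. Let $\mathsf A$ be either of the matrices $(Q(\eta_a\eta_b))_{a,b}$ and $(Q(\eta_a'\eta_b))_{a,b}$, and let $\mathsf B_{ar}=\{\bar Y_r\eta_a(X_r)+Q\eta_a\}/N$. Under Assumptions~\ref{ass:design} and \ref{ass:moments},
\begin{align*}
\norm{|\mathsf A|_\HS}_p&\lesssim(\varrho\rr)^{1/2},& \norm{|\mathsf A|_\op}_p&\lesssim(\varrho\rr)^{1/p}\gamma^{1-2/p},\\
\norm{|\mathsf B|_\HS}_p&\lesssim(\varrho/N)^{1/2},& \norm{|\mathsf B|_\op}_p&\lesssim(\varrho/N)^{1/p}\beta^{1-2/p}.
\end{align*}
\end{lemma}

\begin{proof}
In either norm, operators $T,T'$ satisfy $|T'^*T|^2\le|T'^*T'|\,|T^*T|$. It therefore suffices to treat the first choice of $\mathsf A$, which is a Gram matrix.

Row $a$ of $\mathsf A$ has Euclidean norm at most $Q(\eta_a\Lambda^{1/2})\le Q(\eta_a\Lambda_{-a}^{1/2})+Q(\eta_a^2)$. By \eqref{eq:rule}, this is $\lesssim\gamma_a\sqrt\varrho$ in $L^p$. Column $r$ of $\mathsf B$ has norm at most $\{\bar Y_r\Lambda(X_r)^{1/2}+Q\Lambda^{1/2}\}/N$, which is $\lesssim\sqrt\varrho/N$ in $L^p$. This proves both Hilbert--Schmidt bounds.

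Let $\Lambda_I$ be the value of $\Lambda$ on the cell $I$. For a unit vector $(c_a)$ and $x\in I$,
\[
\Bigl|\sum_ac_a\eta_a(x)\Bigr|\le\sqrt\rr+\Lambda_I^{1/2}\Bigl(\sum_{a\sim I}c_a^2\Bigr)^{1/2}.
\]
Each block is adjacent to a bounded number of cells. So for every finite measure $\nu$ on $\mathcal X$,
\begin{equation}
\int\Bigl(\sum_ac_a\eta_a\Bigr)^2d\nu\lesssim\rr\,\nu(\mathcal X)+\max_I\Lambda_I\nu(I).
\label{eq:cell}
\end{equation}
Take $\nu=Q_X$ and bound the maximum by an $\ell^p$ norm. Since $\sum_IQ_X(I)^p\le(C_0v)^{p-1}$, Lemma~\ref{lem:moments}(a) gives
\[
\norm{|\mathsf A|_\op}_p\lesssim\rr+v^{1-1/p}(\rr/v)^{1/p}\varrho^{1-1/p}\lesssim(\varrho\rr)^{1/p}\gamma^{1-2/p}.
\]
The last step uses $\gamma=v\varrho$ and $\rr\le2\gamma\le2\varrho$.

For $\mathsf B$, let $\nu$ put mass $\bar Y_r^2/N^2$ at each $X_r$. This measure is independent of $\Lambda$. We have $\norm{\nu(\mathcal X)}_{p/2}\lesssim1/N$, and \eqref{eq:ros} gives $\norm{\nu(I)}_{p/2}\lesssim Q_X(I)/N+N^{-2}\{NQ_X(I)\}^{2/p}$. Bounding the maximum in \eqref{eq:cell} by an $\ell^{p/2}$ norm, we find that the right side of \eqref{eq:cell} has $L^{p/2}$ norm
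\[
\lesssim\frac{\rr}{N}+\frac\varrho N\Bigl(v+\frac1N\Bigr)^{1-2/p}
\lesssim\Bigl(\frac\varrho N\Bigr)^{2/p}\Bigl(\frac\gamma N+\frac\varrho{N^2}\Bigr)^{1-2/p}
\le\Bigl(\frac\varrho N\Bigr)^{2/p}\beta^{2-4/p}.
\]
This bounds the squared operator norm of $(\bar Y_r\eta_a(X_r)/N)_{a,r}$. The remaining part $(Q\eta_a/N)_{a,r}$ has squared Hilbert--Schmidt norm $\lesssim\rr/N$ in $L^{p/2}$, which obeys the same bound.
\end{proof}

\section{Concentration and normal approximation}

The next lemma serves both for Stein's method and for the variance estimator.

\begin{lemma}[Concentration of quadratic sums]
\label{lem:conc}
Consider finitely many independent units. Let $\bm\lambda_u$ be a random vector determined by unit $u$. For $t\ne u$, let $\bm H_{ut}$ be determined by units $u$ and $t$ and have conditional mean zero given unit $u$. Put $\bm D_u=\bm\lambda_u+\sum_{t\ne u}\bm H_{ut}$, let $\mathsf H$ be the matrix $(|\bm H_{ut}|)$ with zero diagonal, and suppose that
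\[
\mathsf a=\bigl\|\max_u|\bm\lambda_u|\bigr\|_p+\norm{|\mathsf H|_\op}_p,\qquad
\mathsf b=\Bigl\|\Bigl(\sum_u|\bm\lambda_u|^2\Bigr)^{1/2}\Bigr\|_p+\norm{|\mathsf H|_\HS}_p
\]
are finite. Let $\phi$ satisfy $\phi(0)=0$ and $|\phi(x)-\phi(x')|\le|x-x'|(|x|+|x'|)$. Then each of $V=\sum_u\phi(\bm D_u)$ and $V=|\mathsf H|_\HS^2$ satisfies
\[
\norm V_{p/2}\lesssim\mathsf b^2,\qquad \norm{V-\E V}_{p/2}\lesssim\mathsf a^{1-2/p}\mathsf b^{1+2/p}.
\]
\end{lemma}

\begin{proof}
Put $\bm\Xi_u=\sum_{t\neq u}\bm H_{ut}$. The vector $(\bm\Xi_u)_u$ is four times the average, over all sets $A$ of units, of $\sum_{t\notin A}(\mathbf 1\{u\in A\}\bm H_{ut})_u$. Given the units in $A$, the latter is a sum of independent centered vectors. By \eqref{eq:burk}, $|\bm D|=(\sum_u|\bm D_u|^2)^{1/2}$ satisfies $\norm{|\bm D|}_p\lesssim\mathsf b$. This gives the first claim.

Every row and column of $\mathsf H$ has Euclidean norm at most $|\mathsf H|_\op$. Applying \eqref{eq:burk} conditionally on unit $u$ therefore gives
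\[
\bigl\|\max_u|\bm\Xi_u|\bigr\|_p\lesssim\Bigl\{\E\sum_u\Bigl(\sum_t\mathsf H_{ut}^2\Bigr)^{p/2}\Bigr\}^{1/p}
\le\bigl\{\E\bigl(|\mathsf H|_\op^{p-2}|\mathsf H|_\HS^2\bigr)\bigr\}^{1/p}\le\mathsf a^{1-2/p}\mathsf b^{2/p}.
\]
Since $\mathsf a\le\mathsf b$, the same bound holds for $\max_u|\bm D_u|$.

For the first choice of $V$, take $V^{(t)}=\sum_{u\ne t}\phi(\bm D_u-\bm H_{ut})$. Then
\[
|V-V^{(t)}|\le|\bm D_t|^2+2\sum_u\mathsf H_{ut}|\bm D_u|+\sum_u\mathsf H_{ut}^2 ,
\]
and hence
\[
\Bigl\{\sum_t(V-V^{(t)})^2\Bigr\}^{1/2}\le|\bm D|\max_u|\bm D_u|+2|\mathsf H|_\op|\bm D|+|\mathsf H|_\op|\mathsf H|_\HS .
\]
For the second choice, obtain $V^{(t)}$ by deleting row and column $t$. The corresponding bound is $2|\mathsf H|_\op|\mathsf H|_\HS$. In both cases, \eqref{eq:es} with $q=p/2$ and Cauchy--Schwarz complete the proof.
\end{proof}

\begin{lemma}[Normal approximation of the leading terms]
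\label{lem:normal}
Suppose Assumptions~\ref{ass:design}--\ref{ass:var} hold. Let $M=\tau_1M_f/\sigma_f+\tau_2M_e/\sigma_e$, where $\tau_1^2+\tau_2^2=1$. There is a number $\epsilon_p\lesssim\epsilon^\theta$ such that
\[
\sup_z|\Pp(M>z)-\PhiB(z)|\le2\epsilon_p .
\]
Moreover, for absolute constants $c$ and $C$, if $q=p/2\ge2$ and $q\epsilon_p\le c$, then
\[
|\Pp(M>z)/\PhiB(z)-1|\le Cq\epsilon_p\qquad\text{for all }z\le\sqrt q .
\]
\end{lemma}

\begin{proof}
Within this proof, absorb the factors $\tau_1/\sigma_f$ and $\tau_2/\sigma_e$ into $\lambda$ and $H$. Then $M=\sum_u\lambda_u+\sum_{u<t}H_{ut}$ and $\E M^2=1$. Take an independent copy of every unit. Let $\lambda_u'$ and $H_{ut}'$ be obtained by replacing unit $u$, but not unit $t$, by its copy. Put
\[
U_u=\lambda_u-\lambda_u'+\tfrac12\sum_t(H_{ut}-H_{ut}'),\qquad
D_u=\lambda_u-\lambda_u'+\sum_t(H_{ut}-H_{ut}').
\]
The conditional mean of $\sum_uU_u$ given the original units is $M$. Exchanging unit $u$ with its copy maps $(M,U_u,D_u)$ to $(M-D_u,-U_u,-D_u)$. For Lipschitz $F$ it follows that
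\begin{equation}
\E\{MF(M)\}=\tfrac12\sum_u\E[U_u\{F(M)-F(M-D_u)\}].
\label{eq:exch}
\end{equation}
Hence $T=\frac12\sum_uU_uD_u$ has mean one. By the same exchange, $T^*=\sum_u|U_u|D_u$ has mean zero.

Apply Lemma~\ref{lem:conc} to the vectors $(U_u,D_u)$, counting each unit together with its copy as one unit. Before rescaling, the blocks of the matrices $(|H_{ut}|)$ and $(|H_{ut}'|)$ are entrywise $\lesssim$ matrices distributed as $\mathsf A$, $\mathsf B$ or $\mathsf B^\T$. Lemmas~\ref{lem:floor} and \ref{lem:matrix}, with \eqref{eq:ros} for the linear terms, give $\mathsf a\lesssim\epsilon^{1-2/p}$ and $\mathsf b\lesssim1$. So $\Theta=|1-T|+|T^*|$ satisfies $\epsilon_p:=\norm\Theta_{p/2}\lesssim\epsilon^\theta$.

Let $F$ be the bounded solution of $F'(x)-xF(x)=\mathbf 1\{x\le z\}-\Phi(z)$. For $x\le z$ it equals $\sqrt{2\pi}e^{x^2/2}\Phi(x)\PhiB(z)$. The function $\chi_1(x)=xF(x)$ is nondecreasing and bounded by one in absolute value \citep[Lemmas~2.2 and 2.3]{CGS2011}. With $\chi_2(x)=\mathbf 1\{x>z\}$ we have $F'=\chi_1-\chi_2+\PhiB(z)$. By \eqref{eq:exch},
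\[
\PhiB(z)-\Pp(M>z)=\E\{(1-T)(\chi_1-\chi_2)(M)\}-\tfrac12\sum_u\E\Bigl[U_u\int_{-D_u}^0\{F'(M+x)-F'(M)\}\,dx\Bigr].
\]
For $l=1,2$, monotonicity gives
\[
\Bigl|\int_{-D_u}^0\{\chi_l(M+x)-\chi_l(M)\}\,dx\Bigr|\le D_u\{\chi_l(M)-\chi_l(M-D_u)\}.
\]
After multiplication by $|U_u|$, the right side has expectation $2\E\{|U_u|D_u\chi_l(M)\}$, again by exchange. With $\chi=|\chi_1|+\chi_2\le2$ we conclude that
\begin{equation}
|\Pp(M>z)-\PhiB(z)|\le\E\{\Theta\chi(M)\}.
\label{eq:key}
\end{equation}
This proves the first claim, and also the second claim for $z<0$.

Now let $0\le z\le\sqrt q$, and put $A=1\vee\sup_{0\le x\le\sqrt q}\Pp(M>x)/\PhiB(x)$, which is finite. We have $\chi(x)\le\PhiB(z)$ for $x\le0$, and $\chi(x)\le\sqrt{2\pi}\,xe^{x^2/2}\PhiB(z)$ for $0<x\le z$. Using $e^{x^2/2}\PhiB(x)\le C/(1+x)$, we get
\[
\E\chi(M)\le\PhiB(z)\Bigl\{1+2A+\sqrt{2\pi}\int_0^z(1+x^2)e^{x^2/2}\Pp(M>x)\,dx\Bigr\}\le CAq\,\PhiB(z).
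\]
By H\"older's inequality, the right side of \eqref{eq:key} is at most $2\epsilon_p\{\E\chi(M)\}^{1-1/q}$. Since $\PhiB(\sqrt q)^{-1/q}\le C$, this yields $|\Pp(M>z)/\PhiB(z)-1|\le C'Aq\epsilon_p$ with $C'$ absolute. If $C'q\epsilon_p\le1/2$, taking the supremum over $z$ gives $A\le1+A/2$. Thus $A\le2$, and the second claim follows.
\end{proof}

\section{Variance estimation and proofs of the inference results}

\begin{lemma}[Accuracy of the variance estimator]
\label{lem:var}
Under Assumptions~\ref{ass:design}--\ref{ass:var},
\[
\|\widehat J_1-(V_1+2V_2)\|_{p/2}+\|\widehat J_2-V_2\|_{p/2}\lesssim\epsilon^\theta\sigma^2,
\qquad \norm{\widehat s^{\,2}/\sigma^2-1}_{p/2}\lesssim\epsilon^\theta .
\]
\end{lemma}

\begin{proof}
Define $\widetilde\lambda_a$, $\widetilde H_{ab}$ and $\widetilde H_{ar}$ by replacing every $\zeta$ with $\tz$ in $\lambda_a$, $H_{ab}$ and $H_{ar}$. In particular $\widetilde H_{aa}=0$. Put
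\[
\widetilde D_a=\widetilde\lambda_a+\sum_{b\ne a}Q(\tz_a^\T\ddot W_0\zeta_b)+\sum_r\widetilde H_{ar},\qquad
\widetilde D_r=\lambda_r+\sum_aH_{ar},
\]
and define the oracle quantities
\[
J_1=\sum_a\widetilde D_a^2+\sum_r\widetilde D_r^2,\qquad J_2=\frac12\sum_{a,b}\widetilde H_{ab}^2+\sum_{a,r}\widetilde H_{ar}^2 .
\]
Because $\tz_a$ and $\zeta_a$ have the same covariance function, orthogonality gives $\E J_1=V_1+2V_2$ and $\E J_2=V_2$. We have $|\widetilde\lambda_a|\le2\sum_{i\in a}|\lambda_i|$, and the interaction terms are dominated by $\mathsf A$ and $\mathsf B$ as before. Lemma~\ref{lem:conc} thus applies with $\mathsf a\lesssim\epsilon^{1-2/p}\sigma$ and $\mathsf b\lesssim\sigma$, and gives
\begin{equation}
\norm{J_l}_{p/2}\lesssim\sigma^2,\qquad\norm{J_l-\E J_l}_{p/2}\lesssim\epsilon^\theta\sigma^2,\qquad l=1,2 .
\label{eq:oracle}
\end{equation}

The quantities $\widehat J_l$ and $J_l$ are sums of squares over the same four arrays. We bound the $L^p$ norm of the Euclidean distance between corresponding arrays.

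\emph{Terms indexed by $a$.} We have
\[
\QN(\dot W^\T\tz_a)-\widetilde D_a=Q\{(\dot W-\dot W_0-\ddot W_0e_{-a})^\T\tz_a\}+(\QN-Q)\{(\dot W-\dot W_0)^\T\tz_a\}.
\]
The first term is $\lesssim\kappa_a$ in absolute value by \eqref{eq:T3}. By \eqref{eq:T4}, the vector $\varphi_1=((\dot W-\dot W_0)^\T\tz_a)_a$ has norm $\lesssim\bar y|e|\Lambda^{1/2}$. Lemma~\ref{lem:moments}(b) and (c) show that the distance is $\lesssim\varrho\sqrt\rr+\varrho/\sqrt N$.

\emph{Terms indexed by $r$.} Put $W_1=W_0+\dot W_0^\T e$ and $\varphi_0=W-W_1$. Then $\widetilde D_r=\{W_1(Z_r)-QW_1\}/N$, so
\[
\{W(Z_r)-\widehat G\}/N-\widetilde D_r=\{\varphi_0(Z_r)-\QN\varphi_0-(\QN-Q)W_1\}/N .
\]
By \eqref{eq:T1} and Lemma~\ref{lem:moments}(c), $\norm{\varphi_0(Z_r)}_p\lesssim\varrho$. By \eqref{eq:burk}, $\norm{(\QN-Q)W_1}_p\lesssim(\norm\Delta_{Q,\infty}+\sqrt\varrho)/\sqrt N$. The distance is therefore $\lesssim\varrho/\sqrt N+\beta$.

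\emph{Terms indexed by $(a,b)$.} The array $\varphi_2=(\tz_a^\T\ddot W\tz_b)_{a,b}$ has norm $\lesssim\bar y\Lambda$, so $\norm{(\QN-Q)\varphi_2}_p\lesssim\varrho/\sqrt N$. By \eqref{eq:T4}, row $a$ of $Q\varphi_2-(\widetilde H_{ab})$ has Euclidean norm
\[
\lesssim Q(\eta_a^2)+Q\{\eta_a(|e|\wedge1)\Lambda_{-a}^{1/2}\}\lesssim\kappa_a ,
\]
because $(|e|\wedge1)^2\lesssim|e_{-a}|^2+\eta_a$. The distance is $\lesssim\varrho\sqrt\rr+\varrho/\sqrt N$.

\emph{Terms indexed by $(a,r)$.} Here $(\dot W^\T\tz_a)(Z_r)/N-\widetilde H_{ar}=\{\varphi_{1,a}(Z_r)+\widetilde\lambda_a\}/N$. Since $\|\widetilde\lambda_a\|_p\lesssim\gamma_a$, the distance is $\lesssim\varrho/\sqrt N+\sqrt{\rr/N}\lesssim\varrho/\sqrt N+\beta$.

By Lemma~\ref{lem:floor}, all four distances are $\lesssim\epsilon\sigma$. Hence $\|\widehat J_l^{1/2}-J_l^{1/2}\|_p\lesssim\epsilon\sigma$. The first bound in \eqref{eq:oracle} then gives $\|\widehat J_l-J_l\|_{p/2}\lesssim\epsilon\sigma^2$, and the second bound gives the first claim. The map $(x_1,x_2)\mapsto\max\{x_1-x_2,x_1/2\}$ is Lipschitz and sends $(V_1+2V_2,V_2)$ to $\sigma^2$. This gives the second claim.
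\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $M=(M_f+M_e)/\sigma$ and $R=(\widehat G-\Gamma)/\sigma-M$. Lemmas~\ref{lem:expansion} and \ref{lem:floor} give $\norm R_p\lesssim\epsilon$. They also show that $s/\sigma$, $s_{\rm fit}/\sigma_f$ and $s_{\rm eval}/\sigma_e$ are all $1+O(\epsilon)$. Lemma~\ref{lem:var} now gives \eqref{eq:main-var}. The joint limit follows from Lemmas~\ref{lem:expansion} and \ref{lem:normal} by the Cram\'er--Wold device.

For $0<t\le1/2$, let $\mathcal E$ be the event that $|R|>t$ or $|\widehat s^{\,2}/\sigma^2-1|>t$. With $z_\pm=z\pm t(1+|z|)$,
\begin{equation}
\Pp(M>z_+)-\Pp(\mathcal E)\le\Pp(\widehat G-\Gamma>z\widehat s\,)\le\Pp(M>z_-)+\Pp(\mathcal E).
\label{eq:sandwich}
\end{equation}
Markov's inequality gives $\Pp(\mathcal E)\le C(\epsilon^\theta/t)^{p/2}$, and $|\Phi(z_\pm)-\Phi(z)|\le Ct$ uniformly in $z$. Taking $t=\epsilon^{\theta p/(p+2)}$ and using Lemma~\ref{lem:normal} proves \eqref{eq:main-be}. The argument with $s$ in place of $\widehat s$ is the same.
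\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:md}]
Assumption~\ref{ass:moments} holds for every $p\ge4$ with $B\le Cp$. The constants hidden in $\lesssim$ are therefore at most $Cp^C$. Take $p=8(1+z)^2+2\log(1/\epsilon)$, so that $\epsilon^\theta\le\epsilon^{1-4/p}\le e^2\epsilon$. Then $\epsilon_p$, $\norm R_{p/2}$ and $\norm{\widehat s^{\,2}/\sigma^2-1}_{p/2}$ are all at most $e^{-2}t$, for some $t=Cp^C\epsilon$. If the constant in the theorem is large enough, its hypothesis on $z$ makes $pt$ smaller than any prescribed absolute constant.

By Markov's inequality, $\Pp(\mathcal E)\le2e^{-p}\le C\epsilon\PhiB(z)$. Also $z_\pm\le\sqrt{p/2}$, so Lemma~\ref{lem:normal} gives $\Pp(M>z_\pm)=\PhiB(z_\pm)\{1+O(pt)\}$. Finally, $|(\log\PhiB)'(x)|\le1+|x|$ gives $\PhiB(z_\pm)=\PhiB(z)\{1+O(pt)\}$. Substituting in \eqref{eq:sandwich} bounds the relative error by $Cpt$, which has the stated form. For the other sign, replace $M$ and $R$ by $-M$ and $-R$.
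\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bands}]
We have $0\le z\le\{2\log(4K/\delta)\}^{1/2}$. Apply Theorem~\ref{thm:md} to $g^{(0)}$ and $g^{(1)}$, for each client and each sign. These $4K$ tail events have total probability at most $\delta(1+\omega)$. Outside them the band holds for every $\vartheta$, because the gain function of Section~\ref{sec:setup} equals $\vartheta\{(1-\vartheta)g^{(0)}+\vartheta g^{(1)}\}$.
\end{proof}

\section{Proof of the lower bounds}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Take $h<1/6$. Under $\Pp_0$ we have $\ell(\mu)=f(\mu)=m^Q=0$ on the audit support, so all the linear terms $\lambda_u$ vanish. Lemma~\ref{lem:expansion} and the Hilbert--Schmidt bounds of Lemma~\ref{lem:matrix} give \eqref{eq:s0}.

Put $\tau=\frac12-\delta$, and let $\Gamma_0$ be the gain under $\Pp_0$. Suppose that a mixture of members of $\mathcal P$, all with the same gain $\Gamma'$, is within total variation distance $\tau$ of $\Pp_0$. Then $\widehat I$ contains both $\Gamma_0$ and $\Gamma'$ with $\Pp_0$-probability at least $1-2\delta-\tau=\tau$. It remains to construct such mixtures.

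\emph{Part (i).} Let $Q_1$ have covariates uniform on $[2/3,1]^d$ and regression function zero. Replace $Q$ by $(1-\tau/N)Q+(\tau/N)Q_1$. This changes the law of the data by at most $\tau$ in total variation. It changes the gain by $(\tau/N)(\Gamma_1-\Gamma_0)$, where $\Gamma_1$ is the gain under $Q_1$. On the support of $Q_1$ we have $\ell(\mu)=0$ and $f(\mu)=1/4$. Lemma~\ref{lem:moments}(a) gives $\Gamma_1\to-\vartheta^2/16$ and $\Gamma_0\to0$, which proves (i).

\emph{Part (ii).} Choose $m\asymp1/v$ cubes $I_1,\dots,I_m\subset[0,1/3]^d$ of side $h$, at mutual sup-distance greater than $2h$. For uniformly random signs $\iota\in\{\pm1\}^m$, let $u_\iota=\sum_l\iota_l\mathbf 1_{I_l}$. Add $\alpha_1u_\iota$ to $m_2$ and set $m^Q=-\alpha_2u_\iota$, where
\[
\alpha_1^2=\frac{c_2}{n\sqrt v},\qquad \alpha_2^2=\frac{c_2}{N\sqrt v},\qquad 0<c_2\le\frac14 .
\]
These systems belong to $\mathcal P$. The likelihood ratio of one observation of client 2 is $1+\alpha_1Yu_\iota(X)$, and that of one audit observation is $1-\alpha_2Yu_\iota(X)$. With $\iota'$ an independent copy of $\iota$, the chi-square divergence of the mixture from $\Pp_0$ satisfies
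\begin{align*}
1+\chi^2&=\E\bigl\{(1+3^{-d}v\alpha_1^2\langle\iota,\iota'\rangle)^n(1+3^dv\alpha_2^2\langle\iota,\iota'\rangle)^N\bigr\}\\
&\le\E\exp\{(3^{-d}+3^d)c_2\sqrt v\,\langle\iota,\iota'\rangle\}\le\exp(Cc_2^2mv).
\end{align*}
Since $mv\le1$, the total variation distance is at most $\tau$ for small $c_2$.

Clipping is never active in this model, so both predictors are linear in the responses. Let $f_i(x)\ge0$ be the coefficient of $Y_i$ in the federated predictor. It depends only on the covariates and vanishes unless $|x-X_i|_\infty\le h$. Given the covariates, the responses are independent with $Y_i^2=1$, and those of client 1 have mean zero. Let $X\sim Q_X$, and let $i$ and $i'$ range over client 2. Expanding the squared losses gives
\begin{align*}
\Gamma_0-\Gamma_\iota={}&\vartheta^2\alpha_1^2\,\E\sum_{i\ne i'}f_i(X)f_{i'}(X)u_\iota(X_i)u_\iota(X_{i'})\\
&+2\vartheta\alpha_1\alpha_2\,\E\sum_if_i(X)u_\iota(X_i)u_\iota(X).
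\end{align*}
Two points within distance $2h$ cannot lie in different cubes. Each product of two values of $u_\iota$ that contributes is therefore the indicator that both points lie in the same cube. So all terms are nonnegative, and $\Gamma_\iota$ does not depend on $\iota$.

Let $x\in I_l$. Every point of $I_l$ is within distance $h$ of $x$. Since $nv\to\infty$, Chebyshev's inequality for the binomial counts gives $\sum_if_i(x)\mathbf 1\{X_i\in I_l\}\to2^{-d-1}$ in probability, uniformly in $x$ and $l$. The floor gives $\max_if_i(x)\le C/(nv)\to0$. The cubes have total $Q_X$-measure bounded away from zero, so both expectations above are bounded away from zero. Hence
\[
\Gamma_0-\Gamma_\iota\ge c(\alpha_1^2+\alpha_1\alpha_2)=cc_2\Bigl(\frac1{n\sqrt v}+\frac1{\sqrt{nNv}}\Bigr).
\]
By \eqref{eq:s0}, this is at least a constant multiple of $s$, which proves (ii).
\end{proof}

\begin{thebibliography}{99}
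\small

\bibitem[Bayle et~al.(2025)]{Bayle2025}
Bayle, A., Janson, L. and Mackey, L. (2025). The relative instability of model comparison with cross-validation. arXiv:2508.04409.

\bibitem[Bayle et~al.(2020)]{Bayle2020}
Bayle, P., Bayle, A., Janson, L. and Mackey, L. (2020). Cross-validation confidence intervals for test error. \emph{Advances in Neural Information Processing Systems} 33.

\bibitem[Boucheron et~al.(2005)]{BBLM2005}
Boucheron, S., Bousquet, O., Lugosi, G. and Massart, P. (2005). Moment inequalities for functions of independent random variables. \emph{Ann. Probab.} 33, 514--560.

\bibitem[Burkholder(1988)]{Burkholder1988}
Burkholder, D.~L. (1988). Sharp inequalities for martingales and stochastic integrals. \emph{Ast\'erisque} 157--158, 75--94.

\bibitem[Cattaneo et~al.(2014)]{CCJ2014}
Cattaneo, M.~D., Crump, R.~K. and Jansson, M. (2014). Small bandwidth asymptotics for density-weighted average derivatives. \emph{Econometric Theory} 30, 176--200.

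\bibitem[Chen et~al.(2011)]{CGS2011}
Chen, L.~H.~Y., Goldstein, L. and Shao, Q.-M. (2011). \emph{Normal Approximation by Stein's Method}. Springer.

\bibitem[de~Jong(1987)]{deJong1987}
de Jong, P. (1987). A central limit theorem for generalized quadratic forms. \emph{Probab. Theory Related Fields} 75, 261--277.

\bibitem[Efron and Stein(1981)]{EfronStein1981}
Efron, B. and Stein, C. (1981). The jackknife estimate of variance. \emph{Ann. Statist.} 9, 586--596.

\bibitem[Hall(1984)]{Hall1984}
Hall, P. (1984). Integrated square error properties of kernel estimators of regression functions. \emph{Ann. Statist.} 12, 241--260.

\bibitem[Houdr\'e(1997)]{Houdre1997}
Houdr\'e, C. (1997). The iterated jackknife estimate of variance. \emph{Statist. Probab. Lett.} 35, 197--201.

\bibitem[Imai(2025)]{Imai2025}
Imai, S. (2025). Gaussian approximation for high-dimensional weighted and two-sample $U$-statistics with size-dependent kernels. arXiv:2511.08870.

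\bibitem[Imai and Koike(2025)]{ImaiKoike2025}
Imai, S. and Koike, Y. (2025). Gaussian approximation for high-dimensional $U$-statistics with size-dependent kernels. arXiv:2504.10866.

\bibitem[Ingster and Suslina(2003)]{IngsterSuslina2003}
Ingster, Yu.~I. and Suslina, I.~A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

\bibitem[Jiang and Vidyashankar(2026)]{JV2026}
Jiang, X. and Vidyashankar, A.~N. (2026). Federated nonparametric regression with heterogeneous clients. arXiv:2610.32178.

\bibitem[Johnson et~al.(1985)]{JSZ1985}
Johnson, W.~B., Schechtman, G. and Zinn, J. (1985). Best constants in moment inequalities for linear combinations of independent and exchangeable random variables. \emph{Ann. Probab.} 13, 234--253.

\bibitem[LeMinh(2026)]{LeMinh2026}
LeMinh, T. (2026). Uniform inference for $U$-statistics of exchangeable arrays under degeneracy. arXiv:2611.11388.

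\bibitem[Liao and Shi(2020)]{LiaoShi2020}
Liao, Z. and Shi, X. (2020). A nondegenerate Vuong test and post selection confidence intervals for semi/nonparametric models. \emph{Quantitative Economics} 11, 983--1017.

\bibitem[Low(1997)]{Low1997}
Low, M.~G. (1997). On nonparametric confidence intervals. \emph{Ann. Statist.} 25, 2547--2554.

\bibitem[McMahan et~al.(2017)]{McMahan2017}
McMahan, B., Moore, E., Ramage, D., Hampson, S. and Ag\"uera y Arcas, B. (2017). Communication-efficient learning of deep networks from decentralized data. \emph{Proceedings of AISTATS}, 1273--1282.

\bibitem[Rai\v{c}(2007)]{Raic2007}
Rai\v{c}, M. (2007). CLT-related large deviation bounds based on Stein's method. \emph{Adv. in Appl. Probab.} 39, 731--752.

\bibitem[Shao and Zhang(2019)]{ShaoZhang2019}
Shao, Q.-M. and Zhang, Z.-S. (2019). Berry--Esseen bounds of normal and nonnormal approximation for unbounded exchangeable pairs. \emph{Ann. Probab.} 47, 61--108.

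\bibitem[Stein(1970)]{Stein1970}
Stein, E.~M. (1970). \emph{Topics in Harmonic Analysis Related to the Littlewood--Paley Theory}. Princeton University Press.

\bibitem[Zhang(2022)]{Zhang2022}
Zhang, Z.-S. (2022). Berry--Esseen bounds for generalized $U$-statistics. \emph{Electron. J. Probab.} 27. arXiv:2104.03479.

\bibitem[Zhang(2023)]{Zhang2023}
Zhang, Z.-S. (2023). Cram\'er-type moderate deviation of normal approximation for unbounded exchangeable pairs. \emph{Bernoulli} 29. arXiv:1901.09526.

\end{thebibliography}

\end{document}
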